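\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\D}{\mathbf D}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\nn}{\mathbf n}
\newcommand{\tv}{\mathbf t}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\nb}{\bar\nu}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\upshape(\roman*)}

\title{Viscosity-scaled preconditioning of singular power-law flow: uniform eigenvalue bounds and sharp dependence on the regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
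\maketitle

\begin{abstract}
The viscosity-scaled mass matrix $M_\nu$ is a standard approximation of the Schur complement $S$ in finite element models of ice flow. Helanow and Ahlkrona bounded the spectrum of $M_\nu^{-1}S$ from below by means of a weighted \emph{inf-sup} constant, whose dependence on the regularization parameter $\varepsilon$ they studied numerically. We estimate the eigenvalues without this constant, for Taylor--Hood and MINI elements and for Picard and Newton linearization. Suppose that the elementwise viscosity is comparable on neighboring elements and satisfies an interior Muckenhoupt condition on $N$ John subdomains. Then at most $N-1$ non-zero eigenvalues lie below a positive constant independent of $\varepsilon$ and of the mesh size, and a correction of rank at most $N-1$ removes them. The condition admits viscosities that are not integrable in the limit $\varepsilon\to0$. If in addition the domain is planar and simply connected, and the viscosity behaves like a regularized power of the distance to a network of curves, we find the exact order of every eigenvalue. For the Taylor--Hood approximations of two exact channel flows, on sufficiently fine quasi-uniform meshes, this gives sharp thresholds in the power-law exponent $p$. The smallest non-zero eigenvalue stays away from zero if and only if $p>5/4$ for a straight channel, and if and only if $p>3/2$ for a curved one. For ice, $p=4/3$, its order is $1$ and $\varepsilon^{1/3}$, respectively.
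\end{abstract}

\section{Introduction}\label{sec:intro}
Glacial ice softens as it deforms. Its slow flow is described by the Stokes equations with the viscosity
\begin{equation}\label{eq:visc}
 \nu=\nu_0(\varepsilon^2+|\D\uu|^2)^{\frac{p-2}{2}},\qquad 1<p\le2,
\end{equation}
where $\D\uu$ is the symmetric gradient of the velocity and $\varepsilon>0$ regularizes the law. Glen's law corresponds to $p=4/3$ and $\varepsilon\to0$ \citep{Glen}. In this limit the viscosity is unbounded near the zeros of the strain rate, so the linear systems of a Picard or Newton iteration need a preconditioner that tolerates small $\varepsilon$.

A common block preconditioner replaces the Schur complement $S$ by the pressure mass matrix $M_\nu$ with weight $1/\nu$. Building on \citet{GO} and \citet{He}, \citet{HA} showed that the non-zero eigenvalues of $M_\nu^{-1}S$ lie between $c_\nu^2$ and a constant depending only on $p$ and the dimension. Here $c_\nu$ is a weighted \emph{inf-sup} constant that depends on the iterate and on $\varepsilon$. It was nearly independent of $\varepsilon$ in their experiments, but their theorem does not say when this is so.

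This paper replaces $c_\nu$ by bounds whose dependence on $\varepsilon$ and on the mesh size $h$ is known. There are three results.
\begin{itemize}
\item Proposition~\ref{prop:main} sharpens the Newton upper bound for every iterate. Under a local comparability condition and an interior Muckenhoupt condition on $N$ subdomains, it bounds all but $N-1$ non-zero eigenvalues from below, uniformly in $\varepsilon$ and $h$. A low-rank correction of $M_\nu^{-1}$ then gives a uniformly bounded condition number.
\item Proposition~\ref{prop:sharp} estimates the remaining eigenvalues when the viscosity is comparable to a regularized power of the distance to a set of finite surface content. For a network of curves in a simply connected polygon it gives their exact orders.
\item Proposition~\ref{prop:flows} verifies the hypotheses for the Taylor--Hood solutions of two exact flows with constant body force, on sufficiently fine quasi-uniform meshes. At $p=4/3$, the uncorrected preconditioner is uniform in $\varepsilon$ for a straight channel, while for a curved channel its condition number is of order $\varepsilon^{-1/3}$.
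\end{itemize}

Section~\ref{sec:problem} sets up the discrete problem, and Section~\ref{sec:prec} reviews the preconditioner and earlier work. The eigenvalue bounds are proved in Section~\ref{sec:theory} and applied to the two flows in Section~\ref{sec:model}. Section~\ref{sec:summary} concludes.

\section{Problem Formulation}\label{sec:problem}
\subsection{Governing Equations}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope with boundary $\Gamma$. The velocity $\uu$ and pressure $\pi$ solve the $p$-Stokes problem
\begin{equation}\label{eq:pstokes}
 -\dv\mathbf S(\D\uu)+\nabla\pi=\mathbf f,\quad \dv\uu=0\quad\text{in }\Omega,\qquad \uu=\mathbf g\quad\text{on }\Gamma,
\end{equation}
where $\mathbf S(\D\uu)=\nu\D\uu$. The factor $\nu_0$ cancels in $M_\nu^{-1}S$, so we set $\nu_0=1$. Treating the cases $|\D\uu|\le\varepsilon$ and $|\D\uu|>\varepsilon$ separately gives $\varepsilon^{p-1}+|\mathbf S|\approx(\varepsilon+|\D\uu|)^{p-1}$, and hence
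\begin{equation}\label{eq:stress}
 \nu^{-1}\approx(\varepsilon^{p-1}+|\mathbf S|)^{\frac{2-p}{p-1}}.
\end{equation}

Throughout, $a\lesssim b$ means $a\le Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. The constant may depend on $\Omega$, $p$, the shape regularity of the mesh, and the fixed sets and constants in the assumptions in force. It does not depend on $\varepsilon$, $h$, the iterate, or the length $\ell$ introduced below. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product. For a weight $w$ we write $w(G)=\int_Gw$ and $\|f\|_{w,G}^2=\int_Gw|f|^2$, omitting $G$ from the norm if $G=\Omega$.

\subsection{Linearization}
At an iterate $\uu^k$, put $E=\D\uu^k$ and let $\nu$ be the corresponding viscosity. The viscous form of the next linear step is
\begin{equation}\label{eq:form}
 a'(\vv,\ww)=\int_\Omega\nu\big(\D\vv:\D\ww-\vartheta\,(E:\D\vv)(E:\D\ww)\big),\qquad
 \vartheta=\frac{\gamma(2-p)}{\varepsilon^2+|E|^2},
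\end{equation}
with $\gamma=0$ for Picard and $\gamma=1$ for Newton iterations. Since $0\le\vartheta|E|^2\le2-p$,
\begin{equation}\label{eq:coerc}
 (p-1)\|\D\vv\|_\nu^2\le a'(\vv,\vv)\le\|\D\vv\|_\nu^2 .
\end{equation}

\subsection{Discretization}
We use conforming, shape-regular simplicial meshes with largest element diameter $h$. The pressure space $Q_h$ consists of all continuous piecewise linear functions. Velocities are continuous and either piecewise quadratic (Taylor--Hood) or piecewise linear plus element bubbles of degree $d+1$ (MINI). For Taylor--Hood elements, every simplex is assumed to have an interior vertex. The discrete velocities vanishing on $\Gamma$ form the space $V_h$. An \emph{iterate} $\uu_h^k$ is any discrete velocity, with arbitrary boundary values.

Both pairs have a linear Fortin operator $\Pi:H_0^1(\Omega)^d\to V_h$ with
\begin{equation}\label{eq:fortin}
 (\dv\Pi\vv,q)=(\dv\vv,q)\quad\forall q\in Q_h,\qquad
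 \|\nabla\Pi\vv\|_{L^2(T)}\lesssim\|\nabla\vv\|_{L^2(\mathcal P_T)},
\end{equation}
where $\mathcal P_T$ consists of the element $T$ and two layers of neighbors. For MINI elements one corrects a quasi-interpolant by bubbles \citep{ABF,DOS}. For Taylor--Hood elements see \citet[Propositions~2.4 and~2.5]{DST}.

Let $A$ and $B$ be the exactly integrated matrices of $a'(\vv,\ww)$ and $-(\dv\vv,q)$. Each non-linear step solves a system with the matrix $\left[\begin{smallmatrix}A&B^\top\\B&0\end{smallmatrix}\right]$. We identify discrete functions with their coefficient vectors and write $\langle\cdot,\cdot\rangle$ for the Euclidean product.

\section{Preconditioning}\label{sec:prec}
The block preconditioner under study is
\[
 P=\begin{bmatrix}\tilde A&0\\B&-\tilde S\end{bmatrix},
\]
and our concern is the approximation $\tilde S$ of $S=BA^{-1}B^\top$. The relevant quadratic forms are
\begin{equation}\label{eq:S}
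 \|q\|_S^2:=\langle Sq,q\rangle=\sup_{\vv\in V_h}\frac{(\dv\vv,q)^2}{a'(\vv,\vv)},\qquad
 \langle M_\nu q,q\rangle=\|q\|_{1/\nu}^2 .
\end{equation}
The kernel of $S$ consists of the constants. We list the eigenvalues of $M_\nu^{-1}S$ as
\[
 0=\lambda_0<\lambda_1\le\lambda_2\le\dots\le\lambda_{max}.
\]
Proposition~1(ii) of \citet{HA} reads
\begin{equation}\label{eq:HA}
 c_\nu^2\le\lambda_1\le\lambda_{max}\le\frac{d}{1+\gamma(p-2)} .
\end{equation}
For Picard iterations, $\lambda_1$ is precisely the square of the best discrete weighted \emph{inf-sup} constant. Estimating $\lambda_1$ and estimating that constant are therefore the same problem.

Several estimates are known. \citet{OR} treat a viscosity with two constant values. \citet{GO} prove a weighted Ne\v{c}as inequality whose constant involves norms of the viscosity and its derivatives. The closest discrete result is that of \citet[Section~6]{DOS}, who prove weighted \emph{inf-sup} conditions on quasi-uniform meshes with a constant controlled by the Muckenhoupt characteristic
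\[
 [w]_{A_2}=\sup_{R\text{ cube}}|R|^{-2}\int_Rw\int_Rw^{-1}.
\]
This does not cover a basic situation in ice flow. If the stress vanishes linearly on a curve in the plane, as on the center line of a channel, then by \eqref{eq:stress} the limiting viscosity for $p=4/3$ grows like the inverse square of the distance to the curve. It is not locally integrable, and $[\nu]_{A_2}\to\infty$ as $\varepsilon\to0$. At the continuous level, \citet{LG} solves the divergence equation on a single John domain for powers of the distance to the boundary, including powers outside $A_2$. Other preconditioners for strongly varying viscosity are studied by \citet{Rudi} and \citet{Shih}.

The proofs below use several existing ideas. The passage from cubes to John domains follows \citet{DRS} and \citet{LG}. Isolating a few small eigenvalues and treating them with piecewise constant vectors is familiar from high-contrast diffusion \citep{GH,Vuik}. The two rates in Proposition~\ref{prop:sharp} correspond to the membrane and bending regimes of shell theory \citep{Ciarlet}. The exceptional role of circles is known for closed inextensible interfaces \citep{Kuo}, and the space $\mathcal E$ in Section~\ref{sec:small} is related to the geometry of equilibrium foams \citep{Mouk}.

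\section{Theoretical Results}\label{sec:theory}
Our hypotheses involve one number per element, the largest strain rate. Define piecewise constant functions $\nb$ and $\mu$ by
\[
 \nb|_T=\min_T\nu=\big(\varepsilon^2+\|\D\uu_h^k\|_{L^\infty(T)}^2\big)^{\frac{p-2}2},\qquad \mu=1/\nb .
\]
A bounded domain $U$ is a \emph{John domain} with constant $J\ge1$ if, for some $x_0\in U$, every $x\in U$ is joined to $x_0$ by a curve in $U$ whose points $y$ satisfy $|x-y|\le J\dist(y,\partial U)$. Bounded Lipschitz domains are John domains. Cubes are axis-parallel, and $tR$ is the cube $R$ dilated by $t$ about its center.

\begin{assumption}\label{ass:1}
Fixed John domains $U_1,\dots,U_N\subset\Omega$ with constant $J$ cover $\Omega$ up to a null set, and each $\Omega_i=U_i\setminus\bigcup_{j<i}U_j$ has positive measure. With $\Lambda=60J$ and a constant $K$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $\mu|_T\le K\mu|_{T'}$ whenever the elements $T$ and $T'$ touch;
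\item $\mu(\Lambda R\cap U_i)\,\nb(R)\le K|R|^2$ for every $i$ and every cube $R$ with $2R\subset U_i$.
\end{enumerate}
\end{assumption}

We call (b) an interior Muckenhoupt condition, because the viscosity is integrated only over cubes well inside $U_i$. The lower bound in Proposition~\ref{prop:main}(ii) will depend on the iterate only through $K$. The first lemma shows that arbitrarily strong power singularities are allowed.

\begin{lemma}\label{lem:class}
Let the $U_i$ be as above. Let $s\ge0$ be a fixed Lipschitz function on $\Omega$ with $s\gtrsim\dist(\cdot,\partial U_i)$ in each $U_i$. If $\mu\approx w\,(\ell+s)^\alpha$ with $[w]_{A_2}\lesssim1$, a fixed $\alpha\ge0$ and $\ell\ge h$, then Assumption~\ref{ass:1} holds with $K\lesssim1$.
\end{lemma}
\begin{proof}
If $2R\subset U_i$ and $y\in R$, then $s(y)\gtrsim\diam R$, so $s\lesssim s(y)$ on $\Lambda R\cap U_i$. The left side of (b) is thus $\lesssim\int_{\Lambda R}w\int_Rw^{-1}\lesssim|R|^2$. On touching elements $\ell+s$ varies by a bounded factor, since $\ell\ge h$. Hence $\mu|_T/\mu|_{T'}\lesssim|T|^{-1}|T'|^{-1}\int_Tw\int_{T'}w^{-1}\lesssim1$ by shape regularity.
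\end{proof}

The next lemma needs no assumption. It shows that peaks of the viscosity inside an element do not affect the order of the eigenvalues.

\begin{lemma}\label{lem:element}
For every iterate and every element, $\nu(T)\lesssim\nb(T)$. Moreover,
\[
 a'(\vv,\vv)\approx\|\D\vv\|_{\nb}^2\quad\forall\vv\in V_h,\qquad
 \langle M_\nu q,q\rangle\approx\|q\|_\mu^2\quad\forall q\in Q_h .
\]
\end{lemma}
\begin{proof}
Let $E=\D\uu_h^k|_T$. If $E=0$, then $\nu=\nb$ on $T$. Otherwise we claim that
\begin{equation}\label{eq:sublevel}
 \big|\{x\in T:|E(x)|<t\|E\|_{L^\infty(T)}\}\big|\lesssim t|T|,\qquad t>0 .
\end{equation}
Scale so that $\diam T=1$ and $\|E\|_{L^\infty(T)}=1$. If $|\nabla E|\le1/2$ on $T$, then $|E|\ge1/2$ and the claim is clear. If not, then
\begin{equation}\label{eq:grad}
 |\nabla E(x)|\gtrsim r(x)^{d-2},
\end{equation}
where $r(x)$ is the distance to the nearest vertex. For Taylor--Hood elements this holds because $\nabla E$ is constant. For MINI elements, $E=E_0+\operatorname{sym}(\mathbf a\otimes\nabla b)$, where $E_0$ is constant, $|\mathbf a|\gtrsim1$, and $b=b_0\cdots b_d$ is the product of the barycentric coordinates. Thus $|\nabla E|\ge|\mathbf a||\nabla^2b|/\sqrt2$. The second derivative of $b$ along the edge vector joining the vertices $i$ and $j$ equals $-2\prod_{l\ne i,j}b_l$. Take $b_i,b_j$ to be the two smallest coordinates at $x$. The largest coordinate is at least $1/(d+1)$ and the second largest is at least $r(x)/d$, which gives \eqref{eq:grad}.

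At each point of the shell $\{\delta/2<r\le\delta\}$, some entry $e$ of $E$ and some direction $x_l$ satisfy $|\partial_le|\gtrsim\delta^{d-2}$. On a line in that direction, $e$ is a polynomial of degree at most three. The points of the line where this inequality and $|e|<t$ both hold therefore have total length $\lesssim t\delta^{2-d}$. The projection of the shell along $x_l$ has measure $\lesssim\delta^{d-1}$, so the shell contributes $\lesssim t\delta$ to \eqref{eq:sublevel}. Summing over $\delta=1,\frac12,\frac14,\dots$ proves the claim.

Since $2-p<1$, \eqref{eq:sublevel} gives $\int_T|E|^{p-2}\lesssim|T|\,\|E\|_{L^\infty(T)}^{p-2}$. Together with $\nu\le\min(\varepsilon^{p-2},|E|^{p-2})$, this yields $\nu(T)\lesssim\nb(T)$. Equivalence of norms on polynomials now gives
\begin{gather*}
 \|\D\vv\|_{\nu,T}^2\le\nu(T)\|\D\vv\|_{L^\infty(T)}^2\lesssim\|\D\vv\|_{\nb,T}^2,\\
 \|q\|_{\mu,T}^2\lesssim\frac{\|q\|_{L^1(T)}^2}{\nb(T)}\le\frac{\nu(T)}{\nb(T)}\|q\|_{1/\nu,T}^2\lesssim\|q\|_{1/\nu,T}^2 .
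\end{gather*}
The reverse inequalities follow from $\nb\le\nu$, and \eqref{eq:coerc} completes the proof.
\end{proof}

Let $\chi_i$ be the indicator function of $\Omega_i$. For $c\in\R^N$, $q\in Q_h$ and $\vv\in H_0^1(\Omega)^d$, put
\[
 g_c=\sum_ic_i\chi_i,\qquad c_i(q)=\frac1{\mu(U_i)}\int_{U_i}\mu q,\qquad \Phi_i(\vv)=\int_{\Omega_i}\dv\vv .
\]
We use the following result of \citet[Theorem~5.2]{DRS}, rescaled to an arbitrary cube $R$. If $w\in A_2(\R^d)$ and $f\in L^2(R,w)$ has zero integral, there is a field $\vv\in W_0^{1,2}(R,w)^d$ with
\begin{equation}\label{eq:bog}
 \dv\vv=f,\qquad\|\nabla\vv\|_{w,R}\le C\|f\|_{w,R},
\end{equation}
where $C$ depends only on $d$ and an upper bound for $[w]_{A_2}$.

\begin{lemma}\label{lem:necas}
Under Assumption~\ref{ass:1}, the following hold for all $q\in Q_h$, $\vv\in H_0^1(\Omega)^d$ and $\vv_h\in V_h$:
\begin{enumerate}
\item $\|q-g_{c(q)}\|_\mu\lesssim\|q\|_S$;
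\item $|c(q)\cdot\Phi(\vv)|\lesssim\|q\|_S\big(\|\D\vv\|_{\nb}+\|\nabla(\vv-\vv_h)\|_{\nb}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:fortin} and (a), $\|\nabla\Pi\ww\|_{\nb}\lesssim\|\nabla\ww\|_{\nb}$. Testing \eqref{eq:S} with $\vv_h+\Pi(\vv-\vv_h)$ and using Lemma~\ref{lem:element}, we obtain
\begin{equation}\label{eq:test}
 |(q,\dv\vv)|\lesssim\|q\|_S\big(\|\D\vv\|_{\nb}+\|\nabla(\vv-\vv_h)\|_{\nb}\big).
\end{equation}
Since $c(q)\cdot\Phi(\vv)=(q,\dv\vv)-(q-g_{c(q)},\dv\vv)$, part (ii) follows from (i) and \eqref{eq:test}.

To prove (i), fix $U=U_i$ and take its Whitney decomposition \citep[Chapter~VI]{Stein}. This consists of closed cubes $R$ with disjoint interiors and $\diam R\le\dist(R,\partial U)\le4\diam R$. Touching cubes, written $R\sim R'$, have comparable sizes, and each cube touches boundedly many others. The cubes $R^*=\frac98R$ have bounded overlap, and $2R^*\subset U$. Let $a_R$ be the $\mu$-weighted mean of $q$ on $R^*$ and let $o_R=\|q-a_R\|_{\mu,R^*}$.

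\emph{Local oscillations.} By (b), $\nb$ satisfies the $A_2$ inequality with constant $K$ on all subcubes of $R^*$. Repeated even reflection extends $\nb|_{R^*}$ to a weight on $\R^d$ with characteristic $\lesssim K$. By \eqref{eq:bog} there is $\vv_R\in H_0^1(R^*)^d$ with
\[
 \dv\vv_R=\mu(q-a_R)\ \text{ in }R^*,\qquad\|\nabla\vv_R\|_{\nb}\lesssim o_R,\qquad(q,\dv\vv_R)=o_R^2 .
\]
Apply \eqref{eq:test} with $\vv_h=0$ to finite sums of these fields. Bounded overlap gives
\begin{equation}\label{eq:osc}
 \sum_Ro_R^2\lesssim\|q\|_S^2 .
\end{equation}

\emph{Neighboring means.} For $R\sim R'$ let $G=R^*\cap R'^*$ and $m_{RR'}=\mu(G)$. The Cauchy--Schwarz inequality gives $|R^*|^2\lesssim|G|^2\le m_{RR'}\nb(R^*)$ and $|R|^2\le\mu(R)\nb(R)$. Applying (b) to $R^*$ and to $R$, and the triangle inequality on $G$, we find
\begin{equation}\label{eq:edges}
 \mu(\Lambda R\cap U)\lesssim m_{RR'}\lesssim\mu(R),\qquad
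 m_{RR'}(a_R-a_{R'})^2\le2(o_R^2+o_{R'}^2).
\end{equation}

\emph{Chains.} Fix a Whitney cube $R_0$ containing $x_0$. Subtracting a constant from $q$, assume $a_{R_0}=0$. Let $\hat R$ be a Whitney cube with center $x$. The cubes meeting the John curve of $x$ contain a chain of distinct, consecutively touching cubes from $\hat R$ to $R_0$. If $R$ belongs to this chain and $y\in R$ lies on the curve, then
\[
 |x-y|\le5J\diam R,\qquad\diam\hat R\le\dist(x,\partial U)\le5(J+1)\diam R .
\]
Hence $\hat R\subset\Lambda R$. The sum $X=\sum_R\mu(R)a_R^2$ is finite because $q$ is bounded. As in the proof of Cheeger's inequality, we telescope the squares $a_{\hat R}^2$ along the chains. By \eqref{eq:edges},
\begin{align*}
 X&\le\sum_{R\sim R'}\mu(\Lambda R\cap U)\,|a_R^2-a_{R'}^2|\\
 &\lesssim\Big(\sum_{R\sim R'}m_{RR'}(a_R-a_{R'})^2\Big)^{1/2}\Big(\sum_{R\sim R'}m_{RR'}(a_R^2+a_{R'}^2)\Big)^{1/2}
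 \lesssim\Big(\sum_Ro_R^2\Big)^{1/2}X^{1/2}.
\end{align*}
With \eqref{eq:osc} this gives $\|q\|_{\mu,U}^2\le2\sum_Ro_R^2+2X\lesssim\|q\|_S^2$. The weighted mean is the best constant approximation, so $\|q-c_i(q)\|_{\mu,U_i}\lesssim\|q\|_S$. Summing over $i$ proves (i).
\end{proof}

Let $y_i\in Q_h$ be the orthogonal projection of $\chi_i$ in the product $(\nu^{-1}\cdot,\cdot)$, and let $Y=[y_1,\dots,y_{N-1}]$. The \emph{corrected preconditioner} is
\begin{equation}\label{eq:corr}
 \tilde S_Y^{-1}=M_\nu^{-1}+Y(Y^\top SY)^{+}Y^\top ,
\end{equation}
where $^+$ denotes the pseudoinverse. Its setup costs $N-1$ solves with each of $M_\nu$ and $A$. The mesh need not fit the sets $\Omega_i$.

\begin{proposition}[Uniform eigenvalue bounds]\label{prop:main}
The following hold for both elements and for $\gamma\in\{0,1\}$.
\begin{enumerate}
\item For every iterate,
\[
 \lambda_{max}\le\lambda^*:=d+\gamma(2-p)\left\|\frac{(\dv\uu_h^k)^2}{\varepsilon^2+(p-1)|\D\uu_h^k|^2}\right\|_\infty\le\frac d{1+\gamma(p-2)} .
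\]
\item Under Assumption~\ref{ass:1}, $\lambda_j\gtrsim1$ for all $j\ge N$.
\item Under Assumption~\ref{ass:1}, let $O\subset\Omega$ be a fixed connected open set that meets every $\Omega_i$ in positive measure. Then
\[
 \lambda_1\gtrsim\big(\nb(O)\,\mu(\Omega)\big)^{-1}.
\]
\item Under Assumption~\ref{ass:1}, every non-zero eigenvalue $\lambda$ of $\tilde S_Y^{-1}S$ satisfies $1\lesssim\lambda\le\lambda^*+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): The map $\mathbb CX=X-\vartheta(E:X)E$ on symmetric matrices is positive definite, with inverse $\mathbb C^{-1}X=X+\vartheta(1-\vartheta|E|^2)^{-1}(E:X)E$. Therefore
\[
 I:\mathbb C^{-1}I=d+\frac{\gamma(2-p)(\Tr E)^2}{\varepsilon^2+(p-1)|E|^2}\le\lambda^* .
\]
The Cauchy--Schwarz inequality gives $(\dv\vv)^2\le\lambda^*\,\D\vv:\mathbb C\D\vv$ pointwise, and then $(q,\dv\vv)^2\le\lambda^*\|q\|_{1/\nu}^2\,a'(\vv,\vv)$. The bound on $\lambda^*$ follows from $(\Tr E)^2\le d|E|^2$.

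Proof of (ii): The subspace $\{q:c(q)=0\}$ has codimension at most $N$. On it, Lemmas~\ref{lem:element} and~\ref{lem:necas}(i) give $\langle M_\nu q,q\rangle\lesssim\|q\|_S^2$. The min-max principle gives the claim.

Proof of (iii): If $c\cdot\Phi(\vv)=0$ for all $\vv\in C_c^\infty(O)^d$, then $g_c$ is constant in $O$, so all $c_i$ are equal. Hence $\Phi(C_c^\infty(O)^d)$ contains every vector with zero sum. Fix fields $\vv_i\in C_c^\infty(O)^d$ such that $c\cdot\Phi(\vv_i)=c_i-c_1$ for all $c$. If $c_1(q)=0$, Lemma~\ref{lem:necas}(ii) with $\vv_h=0$ gives $|c(q)|^2\lesssim\nb(O)\|q\|_S^2$. By Lemma~\ref{lem:necas}(i),
\[
 \|q\|_\mu^2\lesssim\big(1+\nb(O)\mu(\Omega)\big)\|q\|_S^2
\]
on a subspace of codimension one. Since $\nb(O)\mu(\Omega)\ge|O|^2$, the claim follows.

Proof of (iv): Modulo constants, $P_Y=Y(Y^\top SY)^+Y^\top S$ is the $S$-orthogonal projection onto the range of $Y$. The non-zero eigenvalues lie between the extreme values of $H(q)/\|q\|_S^2$, where
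\[
 H(q)=\langle\tilde S_Y^{-1}Sq,Sq\rangle=\langle M_\nu^{-1}Sq,Sq\rangle+\|P_Yq\|_S^2 .
\]
By (i), $H(q)\le(\lambda^*+1)\|q\|_S^2$. For the lower bound put $q_0=\sum_{i=1}^Nc_i(q)y_i$ and $q_1=q-q_0$. Since $\sum_iy_i=1$, the function $q_0$ lies in the range of $Y$ up to a constant. The function $q_1$ is the projection of $q-g_{c(q)}$, and $1/\nu\le\mu$. Lemma~\ref{lem:necas}(i) thus gives $\|q_1\|_{1/\nu}\lesssim\|q\|_S$, and (i) gives $\|q_0\|_S\lesssim\|q\|_S$. Consequently
\[
 \|q\|_S^2=\langle Sq,q_1\rangle+\langle SP_Yq,q_0\rangle\lesssim H(q)^{1/2}\|q\|_S .\qedhere
\]
\end{proof}

\begin{remark}
For $N=1$, part (ii) replaces $c_\nu^2$ in \eqref{eq:HA} by a constant independent of $\varepsilon$ and $h$. Lemma~\ref{lem:class} with $\alpha=0$ recovers the $A_2$ case. With $s$ the distance to a part of $\Gamma$, it also covers, for every $\alpha$, a viscosity that blows up along the boundary.
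\end{remark}

\begin{remark}
In view of \eqref{eq:stress}, suppose that $\mu\approx(\ell+|\boldsymbol\tau|)^\alpha$ with $h\le\ell\le1$, where a fixed stress $\boldsymbol\tau\in C^1(\overline\Omega)$ has no zeros on $\Gamma$ and $\nabla\boldsymbol\tau\ne0$ at its zeros. Near each zero, the zero level of one entry splits a small box into two Lipschitz domains on which $s=|\boldsymbol\tau|$ is as in Lemma~\ref{lem:class}. Away from the zeros, $s\gtrsim1$. By compactness, Assumption~\ref{ass:1} holds with fixed $N$ and $K$. If $\{x\in\Omega:\boldsymbol\tau(x)\ne0\}$ is connected, we can choose $O$ compactly inside it, and part (iii) gives $\lambda_1\gtrsim1$ for every $\alpha\ge0$.
\end{remark}

\subsection{Determining the small eigenvalues}\label{sec:small}
The eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ can be small when stiff layers separate the domain. Their size depends on the shape of the layers.

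\begin{assumption}\label{ass:2}
Let $Z_0\subset Z\subset\overline\Omega$ be fixed compact sets with $Z\ne\emptyset$, and let $\rho=\dist(\cdot,Z)$.
\begin{enumerate}[label=\upshape(\alph*)]
\item $|\{x\in\Omega:\rho(x)\le t\}|\lesssim t$ for $t>0$, the set $\Omega\setminus Z_0$ is connected, and $\Omega\setminus Z$ has finitely many components $U_1,\dots,U_N$.
\item Assumption~\ref{ass:1} holds with these components.
\item For a fixed $\alpha\ge0$ and a length $\ell\ge h$, we have $\mu\lesssim(\ell+\rho)^\alpha$ in $\Omega$, and $\mu\gtrsim(\ell+\rho)^\alpha$ on each fixed compact subset of $\Omega\setminus Z_0$.
\end{enumerate}
\end{assumption}

If the $U_i$ are John domains and $\mu\approx(\ell+\rho)^\alpha$, then (b) follows from Lemma~\ref{lem:class}. The set $Z_0$ allows for a stronger degeneracy where layers meet.

For $m=1,2$ and $\ell\le1/2$, define
\[
 \Theta_m=\int_\ell^1t^{2m-2-\alpha}\,dt\approx
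 \begin{cases}1,&\alpha<2m-1,\\ |\log\ell|,&\alpha=2m-1,\\ \ell^{\,2m-1-\alpha},&\alpha>2m-1.\end{cases}
\]
Splitting $\Omega$ according to the dyadic size of $\ell+\rho$ and using (a) gives
\begin{equation}\label{eq:layer}
 \int_\Omega(\ell+\rho)^{2m-2-\alpha}\lesssim\Theta_m .
\end{equation}
The geometry enters through the linear space
\[
 \mathcal E=\{c\in\R^N:\ \text{some Lipschitz $\phi:\Omega\to\R$ has $\nabla^2\phi=c_iI$ in every $U_i$}\}.
\]
It contains the constant vectors, and we put $N_0=\dim\mathcal E-1$. Mechanically, $\phi$ is an Airy function, and $\mathcal E$ describes piecewise constant pressures that the layers can balance by tension. If $Z$ is a single smooth curve that splits a planar domain in two, the two quadratics must agree on it. In that case $N_0=1$ if the curve lies on a circle, and $N_0=0$ otherwise.

\begin{lemma}\label{lem:airy}
Let Assumption~\ref{ass:2}(a) hold and let $h\le\ell\le1$. There are a constant $C$ depending only on $\Omega$ and a linear map $c\mapsto q^c\in Q_h$ such that $q^c=c_i$ on $U_i\cap\{\rho>C\ell\}$ and
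\begin{equation}\label{eq:airy}
 |(q^c,\dv\vv)|\lesssim|c|\,t^{-m}\int_{\Omega\cap\{\rho\le Ct\}}|\D\vv|
 \qquad\forall\vv\in H_0^1(\Omega)^d,\quad\ell\le t\le1 .
\end{equation}
This holds with $m=2$ for all $c\in\R^N$, and with $m=1$ for $c\in\mathcal E$.
\end{lemma}
\begin{proof}
As $\Omega$ is Lipschitz, any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $C_\Omega|x-y|$. They lie in the same $U_i$ if $\rho(x)>C_\Omega|x-y|$. For each mesh vertex $z$, choose $z'\in\Omega\setminus Z$ with $|z-z'|\le h$, and set $q^c(z)=g_c(z')$. Then $|q^c|\le|c|$, and the first property holds with $C=2C_\Omega$.

Choose quadratic polynomials $\phi_i$ with $\nabla^2\phi_i=c_iI$. For $m=2$, take $\phi_i=c_i|x|^2/2$. For $m=1$, take the pieces of a Lipschitz function $\phi$ as in the definition of $\mathcal E$, chosen to depend linearly on $c$. The coefficients, and for $m=1$ the Lipschitz constant, are then $\lesssim|c|$.

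Let $\{\psi_l\}$ be a smooth partition of unity on $\R^d$ with bounded overlap, supports of diameter at most $t$, and $|\nabla^j\psi_l|\lesssim t^{-j}$ for $j\le2$. Keep those $\psi_l$ that do not vanish identically in $\Omega$. For each, choose a point $x_l\in\operatorname{supp}\psi_l$ that lies in some $U_{i(l)}$, and set
\[
 \phi^t=\sum_l\psi_l\,\phi_{i(l)},\qquad\boldsymbol\sigma=\frac{(\Delta\phi^t)I-\nabla^2\phi^t}{d-1}.
\]
The field $\boldsymbol\sigma$ is symmetric and divergence free, and it equals $c_iI$ on $U_i\cap\{\rho>Ct\}$. Where the supports of $\psi_l$ and $\psi_{l'}$ meet, $|\phi_{i(l)}-\phi_{i(l')}|\lesssim|c|t^{2-m}$. For $m=1$ this follows from $|\phi(x_l)-\phi(x_{l'})|\lesssim|c|t$. The first and second derivatives of the difference are $\lesssim|c|$. Writing $\phi^t=\phi_{i(l')}+\sum_l\psi_l(\phi_{i(l)}-\phi_{i(l')})$ shows that $|\boldsymbol\sigma|\lesssim|c|t^{-m}$ in $\Omega$. Now \eqref{eq:airy} follows from $(q^c,\dv\vv)=(q^cI-\boldsymbol\sigma,\D\vv)$.
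\end{proof}

For $d=2$, we call $Z$ a \emph{network} if $Z_0$ is finite and $Z$ is the union of $Z_0$ and finitely many simple $C^3$ arcs $x_e:[0,L_e]\to\overline\Omega$, parametrized by arc length. The end points $e^-=x_e(0)$ and $e^+=x_e(L_e)$ must lie in $Z_0$. The open arcs must be pairwise disjoint and lie in $\Omega\setminus Z_0$. Closed curves are included by subdividing them. The motions that bend the network without stretching it are
\[
 \mathcal B=\{\vv\in C_c^2(\Omega)^2:\ \D\vv=0\text{ on }Z,\ \nabla\vv=0\text{ near }Z_0\}.
\]

\begin{lemma}\label{lem:bend}
If $\Omega\subset\R^2$ is simply connected and $Z$ is a network, then $\mathcal E^\perp\subset\Phi(\mathcal B)$.
\end{lemma}
\begin{proof}
For a vector in the plane, let $\perp$ denote rotation by $90^\circ$. On an arc, put $\tv=x_e'$ and $\nn=\tv^\perp$. Let $[\,\cdot\,]_e$ be the value on the side into which $\nn$ points minus the value on the other side. If $g$ is a polynomial on each $U_i$, its distributional gradient in $\Omega$ is its piecewise gradient plus $\sum_e[g]_e\nn\,ds$.

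For numbers $j_e$ and $z\in Z_0\cap\Omega$, let $(\partial j)_z=\sum_{e^+=z}j_e-\sum_{e^-=z}j_e$. Testing $\sum_ej_e\nn\,ds$ with $(\nabla\psi)^\perp$, where $\psi\in C_c^\infty(\Omega)$, gives $\sum_z(\partial j)_z\psi(z)$. On a simply connected domain, a vector measure is the gradient of a function exactly when it is curl free. Therefore
\begin{equation}\label{eq:jumps}
 \text{the $j_e$ are the jumps of a function constant on each $U_i$}\iff\partial j=0 .
\end{equation}

We next construct elements of $\mathcal B$. Choose $\ww_z\in\R^2$ for $z\in Z_0$, with $\ww_z=0$ if $z\in\Gamma$, and choose $\omega_e\in C_c^\infty(0,L_e)$, subject to
\begin{equation}\label{eq:constr}
 \ww_{e^+}-\ww_{e^-}-\int_0^{L_e}\omega_e\tv\,ds=0\qquad\text{for every }e .
\end{equation}
Put $\ww_e(s)=\ww_{e^-}+\int_0^s\omega_e\tv$, and define in tubular coordinates
\[
 \vv\big(x_e(s)+y\nn(s)\big)=\big(\ww_e(s)+y\,\omega_e(s)\nn(s)\big)^\perp .
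\]
On the arc, $\partial_\tv\vv=\omega_e\tv^\perp$ and $\partial_\nn\vv=\omega_e\nn^\perp$, so $\nabla\vv$ is skew there. Near the ends of the arc, $\vv$ is the constant $\ww_{e^\pm}^\perp$. Setting $\vv=\ww_z^\perp$ near each $z\in Z_0$ thus gives a $C^2$ field in a neighborhood of $Z$, which vanishes near $Z\cap\Gamma$. Multiplying by a cutoff that equals one near $Z$ gives $\vv\in\mathcal B$.

Let $c\perp\Phi(\mathcal B)$. We must show that $c\in\mathcal E$. Put $j_e=[g_c]_e$. Since $\vv\cdot\nn=\ww_e\cdot x_e'$ on the arc, integration by parts gives
\[
 0=-c\cdot\Phi(\vv)=\sum_ej_e\Big(e^+\!\cdot\ww_{e^+}-e^-\!\cdot\ww_{e^-}-\int_0^{L_e}\omega_e\,x_e\cdot\tv\,ds\Big).
\]
This linear functional of $(\ww_z,\omega_e)$ vanishes under the finitely many constraints \eqref{eq:constr}, so it is a linear combination of them. Hence there are $\xi_e\in\R^2$ such that
\[
 \sum_e\Big((j_ee^++\xi_e)\cdot\ww_{e^+}-(j_ee^-+\xi_e)\cdot\ww_{e^-}-\int_0^{L_e}\omega_e\,(j_ex_e+\xi_e)\cdot\tv\,ds\Big)=0,
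\]
whether or not \eqref{eq:constr} holds. Varying $\omega_e$ gives $(j_ex_e+\xi_e)\cdot x_e'=0$. So for some constant $\beta_e$,
\begin{equation}\label{eq:circle}
 \tfrac12j_e|x|^2+\xi_e\cdot x+\beta_e=0\qquad\text{on the arc }e .
\end{equation}
Varying $\ww_z$ for $z\in Z_0\cap\Omega$ gives $(\partial j)_z\,z+(\partial\xi)_z=0$. By \eqref{eq:jumps} we have $\partial j=0$, so $\partial\xi=0$. Evaluating \eqref{eq:circle} at $z$ then gives $\partial\beta=0$.

By \eqref{eq:jumps} again, $\xi_e$ and $\beta_e$ are the jumps of piecewise constant functions $\xi$ and $\beta$. The function $\phi=\frac12g_c|x|^2+\xi\cdot x+\beta$ has no jumps, by \eqref{eq:circle}. Its distributional gradient is therefore bounded. Thus $\phi$ is Lipschitz and $c\in\mathcal E$.
\end{proof}

\begin{proposition}[Order of the eigenvalues]\label{prop:sharp}
Let Assumption~\ref{ass:2} hold. There is $\ell_0>0$, depending only on $\Omega$, $Z$ and $Z_0$, such that the following hold for $\ell\le\ell_0$, for both elements and for $\gamma\in\{0,1\}$.
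\begin{enumerate}
\item For $d=2,3$,
\begin{align*}
 \lambda_j&\approx\Theta_1^{-1}&&\text{for }1\le j\le N_0,\\
 \Theta_1^{-1}\lesssim\lambda_j&\lesssim\Theta_2^{-1}&&\text{for }N_0<j<N,\\
 \lambda_j&\approx1&&\text{for }j\ge N .
\end{align*}
\item If $d=2$, $\Omega$ is simply connected and $Z$ is a network, then also
\[
 \lambda_j\approx\Theta_2^{-1}\qquad\text{for }N_0<j<N .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): The statement for $j\ge N$ follows from Proposition~\ref{prop:main}(i) and (ii). Choose a connected open set $O$, compactly contained in $\Omega\setminus Z_0$, that meets every $U_i$. By Assumption~\ref{ass:2}(c) and \eqref{eq:layer}, $\nb(O)\lesssim\Theta_1$ and $\mu(\Omega)\lesssim1$. Proposition~\ref{prop:main}(iii) gives $\lambda_1\gtrsim\Theta_1^{-1}$.

It remains to prove $\lambda_{N_0}\lesssim\Theta_1^{-1}$ and $\lambda_{N-1}\lesssim\Theta_2^{-1}$. For the first bound let $m=1$ and $c\in\mathcal E$, and for the second let $m=2$ and $c\in\R^N$. If $\alpha<2m-1$, then $\Theta_m\approx1$ and Proposition~\ref{prop:main}(i) suffices. Otherwise, multiply \eqref{eq:airy} by $t^{2m-2-\alpha}$ and integrate over $\ell<t<1$. Since $m-1-\alpha<0$,
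\begin{align*}
 \Theta_m|(q^c,\dv\vv)|&\lesssim|c|\int_\Omega|\D\vv|\int_{\max(\ell,\rho/C)}^\infty t^{m-2-\alpha}\,dt\,dx\\
 &\lesssim|c|\int_\Omega(\ell+\rho)^{m-1-\alpha}|\D\vv|\lesssim|c|\,\Theta_m^{1/2}\|\D\vv\|_{\nb}.
\end{align*}
The last step uses the Cauchy--Schwarz inequality, $\mu\lesssim(\ell+\rho)^\alpha$ and \eqref{eq:layer}. Thus $\|q^c\|_S^2\lesssim|c|^2/\Theta_m$. For small $\ell_0$, we have $q^c=c_i$ on a fixed closed ball in $U_i$, on which $\mu\gtrsim1$. Hence $\|q^c\|_\mu\gtrsim|c|$. The pressures $q^c$ therefore form a space of dimension $N_0+1$ for $m=1$, and $N$ for $m=2$. Lemma~\ref{lem:element} and the min-max principle give both bounds.

Proof of (ii): By Lemma~\ref{lem:bend}, we can fix finitely many fields $\vv\in\mathcal B$ whose fluxes $\Phi(\vv)$ form a basis of $\mathcal E^\perp$. Let $\vv_h\in V_h$ be the piecewise linear interpolant of such a field. Since $\vv$ is $C^2$ and $\D\vv$ vanishes on $Z$,
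\[
 |\D\vv|+|\nabla(\vv-\vv_h)|\lesssim\rho+h\le\rho+\ell .
\]
For small $\ell_0$, the left side vanishes outside a fixed compact subset of $\Omega\setminus Z_0$. Assumption~\ref{ass:2}(c) and \eqref{eq:layer} then give $\|\D\vv\|_{\nb}^2+\|\nabla(\vv-\vv_h)\|_{\nb}^2\lesssim\Theta_2$. If $c(q)\in\mathcal E^\perp$, Lemma~\ref{lem:necas}(ii) yields $|c(q)|^2\lesssim\Theta_2\|q\|_S^2$. Since $\Theta_2\gtrsim1$, Lemma~\ref{lem:necas}(i) yields $\|q\|_\mu^2\lesssim\Theta_2\|q\|_S^2$. These $q$ form a subspace of codimension at most $N_0+1$, so $\lambda_{N_0+1}\gtrsim\Theta_2^{-1}$.
\end{proof}

\begin{remark}
In the setting of (ii), $\lambda_1$ stays away from zero as $\ell\to0$ if and only if one of the following holds: $N=1$; $\alpha<1$; or $\alpha<3$ and $N_0=0$. The corrected preconditioner \eqref{eq:corr} is uniform in every case.
\end{remark}

\section{Model Problems}\label{sec:model}
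We now show that both rates occur for solutions of the discrete non-linear problem. Let $\Omega=(\frac12,\frac32)\times(-\frac12,\frac12)$, and let $\mathbf f$ be a constant force such as gravity. Let $G_\varepsilon$ be the inverse of the smooth diffeomorphism $\kappa\mapsto\frac\kappa2(\varepsilon^2+\kappa^2/2)^{(p-2)/2}$ of $\R$. For orthonormal vectors $\mathbf a,\mathbf b$ and $\mathbf N=\mathbf a\otimes\mathbf b+\mathbf b\otimes\mathbf a$, the strain rate $\frac12G_\varepsilon(\tau)\mathbf N$ produces the stress $\tau\mathbf N$.

\subsection{Straight and curved channel flow}
The \emph{straight} flow is the power-law Poiseuille flow
\[
 \uu^\varepsilon=\mathbf e_1\int_0^{x_2}G_\varepsilon(y)\,dy,\qquad\pi=x_1+\mathbf f\cdot x .
\]
Its shear stress is $\tau=x_2$, so $\dv\mathbf S=\mathbf e_1$. The \emph{curved} flow is its counterpart in a circular bend. In polar coordinates,
\[
 \uu^\varepsilon=r\,\mathbf e_\theta\int_1^rG_\varepsilon(1-y^{-2})\,\frac{dy}y,\qquad\pi=2\theta+\mathbf f\cdot x .
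\]
Its shear stress is $\tau=1-r^{-2}$, so $\dv\mathbf S=r^{-2}(r^2\tau)'\mathbf e_\theta=\nabla(2\theta)$.

Both flows are smooth on $\overline\Omega$ and solve \eqref{eq:pstokes} with $\mathbf g=\uu^\varepsilon|_\Gamma$. The zero set $Z$ of the stress lies on the line $x_2=0$ in the first case and on the circle $r=1$ in the second. It is a network, with $Z_0$ its two end points, and it splits $\Omega$ into two Lipschitz domains. Thus $N=2$, with $N_0=0$ for the straight flow and $N_0=1$ for the curved flow. In both cases $|\mathbf S|\approx\rho$, so \eqref{eq:stress} gives
\begin{equation}\label{eq:exact}
 (\varepsilon+|\D\uu^\varepsilon|)^{2-p}\approx(\varepsilon^{p-1}+\rho)^\alpha,\qquad\alpha=\frac{2-p}{p-1}.
\end{equation}

Let $I_h$ denote nodal interpolation. The \emph{Galerkin solution} $\uu_h\in I_h\uu^\varepsilon+V_h$ satisfies the discrete weak form of \eqref{eq:pstokes}, with trial and test pressures of zero mean. It exists and is unique, being the constrained minimizer of a strictly convex, coercive energy.

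\begin{lemma}\label{lem:conv}
Fix $\varepsilon>0$ and use Taylor--Hood elements on quasi-uniform meshes. For both flows, $\|\D(\uu_h-\uu^\varepsilon)\|_\infty\to0$ as $h\to0$.
\end{lemma}
\begin{proof}
In this proof $C$ may depend on $\varepsilon$. By \emph{inf-sup} stability, adding to $I_h\uu^\varepsilon$ an element of $V_h$ with $H^1$ norm at most $Ch^2$ gives a field $\ww_h$ that satisfies the discrete divergence constraint. Then $\|\nabla(\uu^\varepsilon-\ww_h)\|_{L^2}\le Ch^2$, and an inverse estimate gives $\|\nabla(\uu^\varepsilon-\ww_h)\|_\infty\le Ch$. Put $\mathbf z_h=\uu_h-\ww_h\in V_h$ and $X=\|\D\mathbf z_h\|_\infty$. Since $\mathbf S$ is Lipschitz,
\begin{align*}
 (\mathbf S(\D\uu_h)-\mathbf S(\D\ww_h),\D\mathbf z_h)
 &=(\mathbf S(\D\uu^\varepsilon)-\mathbf S(\D\ww_h),\D\mathbf z_h)-(\pi-I_h\pi,\dv\mathbf z_h)\\
 &\le Ch^2\|\D\mathbf z_h\|_{L^2}.
\end{align*}
Integrating \eqref{eq:coerc}, with $\gamma=1$, along the segment from $\ww_h$ to $\uu_h$ bounds the left side below by $C^{-1}(1+X)^{p-2}\|\D\mathbf z_h\|_{L^2}^2$. The inverse estimate now gives $(1+X)^{p-2}X\le Ch$. The left side is strictly increasing in $X$, so $X\to0$.
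\end{proof}

\subsection{Results for $\tilde S=M_\nu$ and $\tilde S=\tilde S_Y$}
\begin{proposition}[Sharp dependence on $\varepsilon$]\label{prop:flows}
Let $\gamma\in\{0,1\}$.
\begin{enumerate}
\item Use Taylor--Hood elements on quasi-uniform meshes. For every sufficiently small $\varepsilon$ there is $h_0(\varepsilon)>0$ such that the following holds for $h\le h_0(\varepsilon)$. If the iterate is the Galerkin solution, or more generally if $\|\D(\uu_h^k-\uu_h)\|_\infty\le\varepsilon$, then
\[
 \lambda_1^{\rm straight}\approx\begin{cases}1,&p>5/4,\\|\log\varepsilon|^{-1},&p=5/4,\\\varepsilon^{5-4p},&p<5/4,\end{cases}
 \qquad
 \lambda_1^{\rm curved}\approx\begin{cases}1,&p>3/2,\\|\log\varepsilon|^{-1},&p=3/2,\\\varepsilon^{3-2p},&p<3/2.\end{cases}
\]
For both flows and every $p\in(1,2]$, the $\lambda_j$ with $j\ge2$ and all non-zero eigenvalues of $\tilde S_Y^{-1}S$ are $\approx1$.
\item Let $\uu^\varepsilon$ be the curved flow and let $p<3/2$. For either element, any mesh as in Section~\ref{sec:problem} and any iterate,
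\[
 \lambda_1\lesssim\eta^{\frac{3-2p}p}+h^{\frac{3-2p}{p-1}},\qquad\eta=\varepsilon+\|\D(\uu_h^k-\uu^\varepsilon)\|_{L^1(\Omega)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): Put $\ell=\varepsilon^{p-1}$. By Lemma~\ref{lem:conv}, we can choose $h_0(\varepsilon)\le\ell$ so that $\|\D(\uu_h-\uu^\varepsilon)\|_\infty\le\varepsilon$ and $\D\uu^\varepsilon$ oscillates by at most $\varepsilon$ on each element. Then $\mu\approx(\varepsilon+|\D\uu^\varepsilon|)^{2-p}$ with absolute constants, and \eqref{eq:exact} gives $\mu\approx(\ell+\rho)^\alpha$. By Lemma~\ref{lem:class}, both assumptions hold with constants independent of $\varepsilon$ and $h$. Proposition~\ref{prop:sharp} gives $\lambda_1\approx\Theta_2^{-1}$ for the straight flow and $\lambda_1\approx\Theta_1^{-1}$ for the curved flow. Here $\alpha<3$ means $p>5/4$ and $\alpha<1$ means $p>3/2$, while $\ell^{\alpha-3}=\varepsilon^{5-4p}$ and $\ell^{\alpha-1}=\varepsilon^{3-2p}$. The last statement follows from Proposition~\ref{prop:main}.

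Proof of (ii): Put $\zeta=\varepsilon+|\D(\uu_h^k-\uu^\varepsilon)|$, so that $\int_\Omega\zeta=\eta$. By \eqref{eq:exact}, the viscosity of the iterate satisfies
\[
 \nu^{-1}\lesssim\rho^\alpha+\zeta^{2-p},\qquad\rho^\alpha\lesssim\nu^{-1}+\zeta^{2-p}.
\]
Let $t=h+\eta^{(p-1)/p}$. Since $\alpha-1=(3-2p)/(p-1)>0$, it suffices to prove $\lambda_1\lesssim t^{\alpha-1}$. By Proposition~\ref{prop:main}(i) we may assume that $t$ is small. Here $\mathcal E=\R^2$, so Lemma~\ref{lem:airy} applies to every $c$ with $m=1$ and $\ell=t$. With \eqref{eq:coerc} and H\"older's inequality it gives
\[
 \|q^c\|_S^2\lesssim|c|^2t^{-2}\int_{\Omega\cap\{\rho\le Ct\}}\nu^{-1}
 \lesssim|c|^2\big(t^{\alpha-1}+t^{p-3}\eta^{2-p}\big)\lesssim|c|^2t^{\alpha-1},
\]
where the last step uses $\eta\le t^{p/(p-1)}$. On a fixed closed ball in $U_i$ we have $q^c=c_i$. The integral of $\nu^{-1}$ over this ball is at least $C^{-1}-C\eta^{2-p}\gtrsim1$. Hence $\langle M_\nu q^c,q^c\rangle\gtrsim|c|^2$, and the min-max principle completes the proof.
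\end{proof}

\begin{remark}
For ice, $p=4/3$, both viscosities in (i) have $A_2$ characteristic $\gtrsim\varepsilon^{-1/3}$, as one sees by taking $\Omega$ as the cube. Nevertheless $\lambda_1\approx1$ for the straight flow, while $\lambda_1\approx\varepsilon^{1/3}$ for the curved flow. Part (ii) becomes $\lambda_1\lesssim\eta^{1/4}+h$. So no relation between $h\to0$ and $\varepsilon\to0$ avoids the decay if the strain-rate error tends to zero in $L^1$. At the Galerkin solution, Lemma~\ref{lem:conv} also gives $\lambda^*\to2$ as $h\to0$, whereas the Newton bound in \eqref{eq:HA} is $6$.
\end{remark}

\section{Summary and Conclusion}\label{sec:summary}
Under Assumption~\ref{ass:1}, the viscosity-scaled mass matrix is equivalent to the Schur complement, uniformly in $\varepsilon$ and $h$, apart from the constant pressure and at most $N-1$ further modes. The correction \eqref{eq:corr} removes the effect of these modes. Under Assumption~\ref{ass:2}, for a network in a simply connected polygon, each of them has an eigenvalue of one of two explicit orders, and the geometry of the network determines how many there are of each.

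The independence of $\varepsilon$ that \citet{HA} observed in their experiments is thus a theorem for classes of viscosities well outside $A_2$. It does not extend to all flows of ice, as the curved channel shows. Our assumptions are conditions on the iterate, and we do not claim that they hold for every $p$-Stokes solution. In three dimensions, the eigenvalues $\lambda_j$ with $N_0<j<N$ are enclosed between the two rates, and their exact order remains open.

\end{document}
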